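# Jensen's inequality for medians with nearly the fewest points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a random vector in $\mathbb R^d$ with an arbitrary distribution. We prove that, for large $d$, there is a set $S$ of at most $\exp(\sqrt d\,(\log d)^{O(1)})$ points such that $\min f(S)$ does not exceed any median of $f(X)$, for every convex $f:\mathbb R^d\to\mathbb R$. The same holds for the quantile of any fixed order $\varepsilon\in(0,1)$ once $d\ge d_0(\varepsilon)$. Equivalently, weak $\varepsilon$-nets for convex sets of this size exist. Some distributions need $\exp(c(\varepsilon)\sqrt d)$ points.

*Key words:* Multivariate median; Jensen's inequality; Tukey depth; Weak $\varepsilon$-net

## 1 Introduction

In Jensen's inequality $f(\mathbb EX)\le \mathbb Ef(X)$, one point serves all convex functions. Merkle (2005) found the counterpart for medians on the line. Kwiecien and Gather (2007) proposed the multivariate version
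$$\inf f(Med(P))\le\inf Med(P^f),$$
where $Med(P)$ is the set of Tukey medians of the distribution $P$ of $X$, and $P^f$ is the distribution of $f(X)$. This fails for the uniform distribution on a triangle (Example 3.1). A valid version replaces the median on the right by a quantile whose order may be as high as $d/(d+1)$ (Merkle, 2010).

We keep the median on the right and ask how small the set on the left can be. Let $q_\varepsilon$ denote the smallest quantile of order $\varepsilon$. Let $\mathcal N(d,\varepsilon)$ be the least number such that every $P$ on $\mathbb R^d$ has a set $S$ of at most this size with
$$\min f(S)\le q_\varepsilon(P^f)\qquad\text{for all convex } f:\mathbb R^d\to\mathbb R. \tag{1}$$
Sublevel sets and distance functions show that (1) holds exactly when $S$ meets every closed convex set of probability at least $\varepsilon$. For $\varepsilon=1/2$, this is the property that Kwiecien and Gather's Lemma 2.4 attributes to the Tukey medians. In discrete geometry such a set is called a weak $\varepsilon$-net.

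Alon et al. (1992) proved that $\mathcal N(d,\varepsilon)$ is finite. For fixed $\varepsilon$, their argument gives $\exp(O(d\log d))$. With Norin's recent selection constant (see Section 7 of arXiv:2612.22686), it gives $\exp(O(d))$. Matoušek (2002) proved the lower bound $\Omega(e^{\sqrt{d/2}})$ for $\varepsilon=1/50$. We close this gap up to logarithmic factors in the exponent. For every fixed $\varepsilon\in(0,1)$ and all large $d$,
$$c(\varepsilon)\sqrt d\le\log\mathcal N(d,\varepsilon)\le\sqrt d\,(\log d)^{O(1)}.$$

The proof begins with a density increment, as does that of Moran and Yehudayoff (2020). The main difficulty is that a convex set of large probability can be arbitrarily thin, so that a point close to it is of no use. This is related to questions on zero submatrices of low rank matrices (Lovett, 2016; Hunter et al., 2024). We borrow Gaussian rounding from Rothvoss (2014), decompositions of small entropy from Eldan (2020), and a third moment estimate in the style of Jiang et al. (2020). We also use ideas of outlier removal (Dunagan and Vempala, 2004) and reweighting (Clarkson, 1995).

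Section 2 develops the tools. Section 3 contains the main theorem and two examples. Section 4 lists open problems.

## 2 Notation and preliminaries

Fix $\varepsilon\in(0,1)$, and let $n=d+1$ be large in terms of $\varepsilon$. We write $a\lesssim b$ if $a\le(\log n)^Cb$ with an absolute constant $C$. The underlying probability spaces are finite. The *cost* of a subset of relative probability $m$ is $\log(1/m)$, and the *entropy* of a partition is the mean cost of its cells. We write $h$ for binary entropy and $KL$ for relative entropy. Vectors are identified with linear functions.

Besides John's ellipsoid theorem, we use the following results.

- **(F)** Let $\Omega\subset\mathbb R^n$ have at least $n$ points, any $n$ of them linearly independent. After a linear bijection and positive rescaling of the points, $|x|^2=n$ on $\Omega$ and $\mathbb E\,xx^T=I$ for the uniform distribution (Forster, 2002).
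- **(C)** Let $0\preceq A_i\preceq I$ be independent, of order at most $n$, with $\sum\mathbb EA_i\succeq tI$ and $t\ge16\log n$. Then $\sum A_i\succeq tI/2$ with probability at least $1-1/n$ (Tropp, 2012).
- **(H)** If $s+1$ independent copies of a random convex set in $\mathbb R^s$ intersect with probability $\alpha$, some point lies in the set with probability at least $\alpha/(s+1)$ (Kalai, 1984).
- **(V)** In a class of VC dimension $v$, the sets of probability at least $\tau$ are all met by $O(v\tau^{-1}\log(2/\tau))$ points of the support (Haussler and Welzl, 1987). Polytopes with at most $k$ vertices in $\mathbb R^d$ have $v\le8d^2k\log_2k$ (Kupavskii, 2020).

**Definition 2.1** *A random positive semidefinite matrix $A$ is $\beta$-stable if, for all $0\preceq Q\preceq I$, all $\gamma\in(0,1)$ and every $[0,1]$-valued $g$ with mean $m$,*
$$|\mathbb E(g\operatorname{tr}QA)-m\,\mathbb E\operatorname{tr}QA|\le\gamma m\,\mathbb E\operatorname{tr}QA+\beta h(m)/\gamma. \tag{2}$$
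*A random vector $x$ is $\beta$-stable if $xx^T$ is.*

**Lemma 2.1** *Let $A$ have order at most $2n$ and trace at most $\beta_0\in[1,n^2]$. For every $\beta>0$ there is a partition of entropy $\lesssim\beta_0/\beta$ such that $A$ is $\beta$-stable on each cell. If $A=\xi\xi^T$ with $\xi=(x,r)$ and $|x|\le r$ for a constant $r$, then on each cell the centred vector $x$ is $O(\beta)$-stable and has covariance $\preceq O(\beta)I$.*

**Proof.** Let $A_C$ be the mean on the cell $C$. Choose the partition that maximises the mean of $\operatorname{tr}A_C\log A_C-\frac\beta4\operatorname{cost}C$. The first term is $O(\beta_0\log n)$ in absolute value, which bounds the entropy.

Splitting off a set $B\subset C$ of relative probability $m$ brings no gain. Hence $mD\le\beta h(m)/4$, where $D=\operatorname{tr}[A_B(\log A_B-\log A_C)-A_B+A_C]$. Put $a=\operatorname{tr}QA_B$ and $a'=\operatorname{tr}QA_C$. Monotonicity of relative entropy under measurements (Lindblad, 1975) gives
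$$D\ge a\log(a/a')-a+a'\ge\frac{(a-a')^2}{2\max(a,a')}.$$
Thus $|a-a'|\le\gamma a'+4D/\gamma$. This is (2) for indicators. The general case follows from level sets and the concavity of $h$.

The centred $x$ is an image of $\xi$ under a linear map of norm at most $\sqrt2$, so it is $2\beta$-stable. Let a unit vector $f$ have standard deviation $\sigma$ on the cell. By Chebyshev's inequality, some event $|f(x)-t|\le\sigma/4$ with $|t|\le3r$ has probability at least $3/32$. Apply (2) to this event and to $(f(x)-t)^2/10$ to get $\sigma^2=O(\beta)$. □

**Definition 2.2** *Let $\operatorname{tr}A\le\beta_0$, where $n\le\beta_0\lesssim n$. Put $\beta_i=2^{-i}\beta_0$, and let $\ell$ be the first index with $\beta_\ell\le\sqrt n$. The filtration of $A$ starts with the trivial partition $\mathcal P_0$, on which $A$ is $\beta_0$-stable. For $i\le\ell$, the partition $\mathcal P_i$ is obtained by applying Lemma 2.1 with $\beta_i$ in each cell of $\mathcal P_{i-1}$. The last partition $\mathcal P_{\ell+1}$ consists of the single points. For $0\le g\le1$ put $g_i=\mathbb E(g\mid\mathcal P_i)$ and*
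$$w_\eta(g)=\sum_{i=0}^{\ell}\beta_i\,\mathbb E(g_{i+1}-\eta)_+ .$$

We identify sets with their indicators. Then $w_\eta$ is superadditive on disjoint sets. It bounds the number of directions that a set can control.

**Lemma 2.2** *For every $i$ we have $\mathbb E(Ag_i)\preceq3(\ell+2)\eta\,\mathbb EA+X$, where $X\succeq0$ and $\operatorname{tr}X\lesssim w_\eta(g)+1/n$.*

**Proof.** Put $\psi_i=(g_i-\eta)_+$ and $\gamma=1/(\ell+1)$. Apply (2) to $\psi_{i+1}$ in the cells of $\mathcal P_i$, and use $\mathbb E(\psi_{i+1}\mid\mathcal P_i)\le\eta+\psi_i$. This gives
$$\mathbb E(A\psi_{i+1})\preceq(1+\gamma)\big(\eta\,\mathbb EA+\mathbb E(A\psi_i)\big)+X_i,\qquad\operatorname{tr}X_i\lesssim\beta_i\mathbb E\psi_{i+1}+1/n.$$
Iterate, starting from $\operatorname{tr}\mathbb E(A\psi_0)\le\beta_0\mathbb E\psi_1$. □

The next three lemmas concern a matrix $N(x,y)$ on a product space with measure $\mu_1\times\mu_2$. For a product measure $R=\nu_1\times\nu_2$, let $m,v,\kappa_3$ be the mean, variance and third central moment of $N$. Let $\tau$ be the sum of the singular values of the doubly centred $N$, as an operator between the $L^2$ spaces of $\nu_1$ and $\nu_2$. For positive parameters put
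$$\operatorname{Pen}(R)=\alpha_1KL(\nu_1|\mu_1)+\alpha_2KL(\nu_2|\mu_2)+c\,\tau/\tau_0+c\sqrt{1+v}.$$

**Lemma 2.3** *Let $u\ge2$, $1/u\le c\le1$ and $F\le u$. Suppose that $R$ maximises $\mathbb E_RF-\operatorname{Pen}(R)$, with value at least $-u$. Then $\nu_i\le e^{2u/\alpha_i}\mu_i$ and*
$$|\kappa_3|+|\operatorname{Cov}_R(F,N)|\le u^{O(1)}\big(\tau_0\sqrt{\alpha_1\alpha_2}+\sqrt{\alpha_1}+\sqrt{\alpha_2}\big).$$

**Proof.** Since $\operatorname{Pen}(R)\le2u$, both $v$ and $\tau/\tau_0$ are at most $u^{O(1)}$. On the support of $R$ write
$$N=m+f(x)+g(y)+\langle X(x),Y(y)\rangle .$$
Here $f,g,X,Y$ are centred, and $X,Y$ have covariance $S=\operatorname{diag}(s_1\ge s_2\ge\dots)$ of trace $\tau$. Put $k=c/\tau_0$, $G=F-c(N-m)^2/(2\sqrt{1+v})$ and $e(x)=\mathbb E((N-m)^2\mid x)$.

Multiply $\nu_1,\nu_2$ by $1+tp$ and $1+tq$, with $p,q$ centred. For symmetric $H$, the new $\tau$ is at most half the new mean of $X^T(I+tH)X+Y^T(I+tH)^{-1}Y$, with equality at $t=0$. We may therefore use this bound in the conditions for a maximum.

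The first order condition says that
$$\mathbb E(G\mid x)-k|X|^2/2-\alpha_1\log(d\nu_1/d\mu_1) \tag{3}$$
is constant. Its mean is at least $-u$, which gives the density bound. The second order conditions, first with $q=0$ and then with $H=0$, give
$$\operatorname{Var}f+\operatorname{Var}e\le u^{O(1)}\alpha_1,\qquad(\mathbb E\,pX^THX)^2\le\frac{4\alpha_1}{k}\,\mathbb Ep^2\operatorname{tr}H^2S,\qquad(\mathbb E\,Gpq)^2\le\alpha_1\alpha_2\,\mathbb Ep^2\,\mathbb Eq^2. \tag{4}$$
The corresponding statements hold for $y$.

Let $T_{ijl}=\mathbb EX_iX_jX_l$. Taking $p=X_l$ and $H=(T_{ijl})_{i,j\ge l}$ gives $\sum_{i,j\ge l}T_{ijl}^2\le4\alpha_1s_l^2/k$. By symmetry, $|T|^2\le12\alpha_1v/k$. Hence $|\mathbb E\langle X,Y\rangle^3|\le12v\sqrt{\alpha_1\alpha_2}/k$. The rest of $\kappa_3$ is
$$O\big(\mathbb E(|f|+|g|)((N-m)^2+f^2+g^2)\big).$$
It satisfies the claimed bound by (4), because $f^2\le e$ and $\mathbb Ef^2\le v$.

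Next, $|\mathbb E\,G\langle X,Y\rangle|\le\tau\sqrt{\alpha_1\alpha_2}$ by (4). For $0\le z\le e^b$ we have $z\log^2z\le O(1+b)(z\log z-z+1)$. Together with (3) and the case $H=I$ of (4), this gives $\operatorname{Var}\mathbb E(G\mid x)\le u^{O(1)}(1+\alpha_1)$. Since $\operatorname{Var}f\le u^{O(1)}\min(1,\alpha_1)$, we get $|\operatorname{Cov}(G,f)|\le u^{O(1)}\sqrt{\alpha_1}$, and similarly for $g$. Finally, $\operatorname{Cov}(F-G,N)=c\kappa_3/(2\sqrt{1+v})$. □

The first consequence is that inner products of stable vectors have light tails.

**Lemma 2.4** *Let $X,Y$ be independent vectors in $\mathbb R^n$ of length at most $n$. Suppose that they are $\beta$-stable and $\beta'$-stable, with $\mathbb EXX^T\preceq\beta I$, $\mathbb EYY^T\preceq\beta'I$ and $\beta,\beta'\le n^2$. Let $N=\langle X,Y\rangle$ and $1/\gamma\lesssim1$. Then there is $a\ge0$ with*
$$a^2\lesssim\mathbb EN^2+\beta\beta',\qquad\mathbb E(|N|-a)_+^2\le\gamma\,\mathbb EN^2+1/n.$$

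**Proof.** Split $X$ and $Y$ by dyadic ranges of the eigenvalues of their second moments. Split each resulting matrix by dyadic ranges of its singular values. Apart from a negligible remainder, this writes $N$ as a sum of $O(\log^3n)$ orthogonal matrices. After decreasing $\gamma$, it suffices to treat the upper tail of one of them.

Call it $N$ again. Let it have rank $r$, second moment $\sigma^2$ and eigenvalue ranges $[e,2e]$ and $[e',2e']$. Then $\sigma^2\le4ree'$. Rescale $N$ to second moment one. Now $N=\sum_{j\le r}s_jx_jy_j$ with orthonormal systems $x_j$ and $y_j$, and $s_j^2\le4/r$.

Suppose that $\nu_1\le\exp(b)\mu_1$ with $b\ge n^{-O(1)}$. If the second moment of $(x_j)$ under $\nu_1$ has $J$ eigenvalues below $1-2\gamma$, apply (2) to $e$ times the sum of the squares of the corresponding functions. This gives $\gamma eJ\lesssim\beta b/\gamma$. We can therefore choose $\alpha_1\lesssim\beta/(re)$ and $\alpha_2\lesssim\beta'/(re')$ so that the density bounds of Lemma 2.3, with $u=1/\gamma$, force $J\le\gamma r$ on both sides. They then imply $\mathbb E_RN^2\ge1-O(\gamma)$.

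Apply Lemma 2.3 with $c=\gamma$, $\tau_0=\sqrt r$ and $F=\phi-N^2$, where $\phi=(N-a)_+^2$ and $a\ge4$. Its error bound is $\lesssim\sqrt{\beta\beta'}/\sigma$, because $e\le\beta$ and $e'\le\beta'$. At the maximum, $\mathbb E_RF\ge-2$, so $|m|\le2$. Hence
$$(a-2)\mathbb E_R\phi\le\operatorname{Cov}_R(F,N)+\kappa_3+2mv\lesssim1+\sqrt{\beta\beta'}/\sigma .$$
A suitable $a\lesssim1+\sqrt{\beta\beta'}/\sigma$ gives $\mathbb E_R\phi\le\gamma$. The maximum is then at most $-1+O(\gamma)$. Comparison with the original measure gives $\mathbb E\phi=O(\gamma)$. □

The second consequence is that an atom of fixed mass can be isolated. From now on, $\delta=\exp(-\log^3n)$.

**Lemma 2.5** *Let $P=\mu_1\times\mu_2$, $|N|\le1$ and $\operatorname{rank}N\le n+1$. Let $Z\subset Z'$ be events with $|N|\le\delta$ on $Z$ and $P(Z)\ge\varepsilon/2$. Let $1\le1/\eta\lesssim1$. Then there is a rectangle of cost $\lesssim\sqrt n$ whose conditional distribution $P'$ satisfies*
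$$\mathbb E_{P'}N^2\lesssim\delta^2,\qquad\frac{P'(Z)^2}{P'(Z')}\ge\frac{P(Z)^2}{P(Z')}-\frac{\eta\varepsilon^2}{10}.$$

**Proof.** Put $A=\eta^{-1}\log^4n$. For any distribution $P$ on the product space, define
$$G(P)=A\frac{P(Z)^2}{P(Z')}-\sum_\pm\log(\mathbb E_PN_\pm^2+\delta^2)+\int_\delta^{1/\delta}|\mathbb E_Pe^{itN}|^2\frac{dt}t ,$$
with $0/0=0$. This function is convex, and its last two terms are $O(\log^3n)$. It suffices to prove the following for some $c=c(\varepsilon)>0$, with $u=A/c$, and to iterate it.

*Let $P_0$ be the conditional distribution on a rectangle, with $G(P_0)$ at least the initial value and $\mathbb E_{P_0}N^2\ge(\delta/c)^2$. Then some subrectangle of relative cost at most $u^{O(1)}\sqrt n$ increases $G$ by $c$.*

Suppose that there are counterexamples with $c\to0$. Rescale $N$ so that $\mathbb E_{P_0}N^2=1$, and choose its sign so that $\mathbb E_{P_0}N_+^2\ge1/2$. Along a subsequence, the law of $N$ under $P_0$ converges to a law $\mathcal L$. Since $P_0(Z)\ge\varepsilon^2/8$ and $|N|\le c$ on $Z$, the law $\mathcal L$ has an atom at $0$.

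Let $\Phi$ be the gradient of $G$ at $P_0$, centred under $P_0$. Differentiation shows that $\Phi\le3A$ on $Z$ and $\Phi\le-2-N^2/2$ elsewhere. Moreover, $G(P)-G(P_0)\ge\mathbb E_P\Phi+D(P)$, where
$$D(P)=\sum_\pm(r_\pm-1-\log r_\pm)+\int_c^{1/c}|\mathbb E_Pe^{itN}-\mathbb E_{P_0}e^{itN}|^2\frac{dt}t .$$
Here $r_\pm$ are the ratios of the arguments of the logarithms in $G(P)$ and $G(P_0)$.

Call $P$ *cheap* if it is a mixture of product measures with mean relative entropy at most $u^C\sqrt n$ from $P_0$, for a large absolute $C$. A measure with density $p$ is a mixture of the conditional distributions on the sets $\{p>t\}$. Their mean cost is at most twice its relative entropy plus $2$, by the variational formula for relative entropy and $\int_0^1t^{-1/2}dt=2$. Convexity and Markov's inequality therefore show that, in a counterexample,
$$\mathbb E_P\Phi+D(P)\le2c\qquad\text{for every cheap }P. \tag{5}$$

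Write $N=\langle X,Y\rangle$ with $\mathbb E|X|^2=\mathbb E|Y|^2\le\sqrt{n+1}$. Delete the rows and columns whose squared length exceeds $\tau_0=u^2\sqrt{n+1}$. The remaining product measure $P_1$ has $\mathbb E_{P_1}\Phi\ge-c$ and $\mathbb E_{P_1}N^2\le2$. We use it as the reference measure in $\operatorname{Pen}$.

For a product measure $R\ll P_1$ and $|s|\le1$, let $R_s$ be the normalisation of $e^{sN}R$. Draw $(x,y)$ from $R_s$, and observe $\sqrt{|s|}(X+\operatorname{sign}(s)Y)$ plus standard Gaussian noise. The posterior is a product measure, because the mixed terms cancel. Given one coordinate, the observation carries information at most $\tau_0/2$ about the other. Hence $R_s$ is a mixture of product measures whose mean relative entropy from $R$ is at most
$$2KL(R_s|R)+\tau_0. \tag{6}$$

Suppose now that $R\le\exp(u^{O(1)}\sqrt n)P_1$, $0\le s\le1/4$ and $\mathbb E_R(\Phi+Bc)e^{-sN}\ge c$ for a constant $B$. Put $P=R_{-s}$ and $Q=\mathbb E_Re^{-sN}$. The bounds on $\Phi$ give $\mathbb E_PN^2=O(A)$ and $1/Q=O(u)$. So $KL(P|R)=O(u)$, and $P$ is cheap by (6). Now (5) and $Q=1/\mathbb E_Pe^{sN}$ give
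$$-Bc\le\mathbb E_P\Phi\le2c,\qquad D(P)\to0,\qquad\mathbb E_PN^2\le2,\qquad(B+2)^{-1}\le Q\le2. \tag{7}$$
In particular, the law of $N$ under $P$ converges to $\mathcal L$.

*Exponential moments.* Maximise $\mathbb E_RF-\operatorname{Pen}(R)$ over $R$ and $s\in[0,s_0]$, where
$$F=e^{s/s_0}(\Phi+10c)e^{-sN}.$$
Take $\alpha_1=\alpha_2=u^{-O(1)}/\tau_0$ so small that the error in Lemma 2.3 is at most $c$. The value at $s=0$, $R=P_1$ is at least $6c$, so (7) applies at the maximum. It gives $\mathbb E_RF\le66c$, hence $v\le66^2$. It also gives $R(|N|\le2)\ge1/50$. So $|m|\le C_0$ for an absolute $C_0\ge2$.

Choose $s_0=1/(2C_0)$. The derivative in $s$ is $(1/s_0-m)\mathbb E_RF-\operatorname{Cov}_R(F,N)>0$, so the maximum has $s=s_0$. Thus $P=R_{-s_0}$ satisfies $\mathbb E_Pe^{s_0N}\le12$. Also $\mathbb E_PN_+^2\ge1/3$, since $D(P)\to0$. Consequently $\mathcal L$ has finite Laplace transform on $[0,s_0]$ and charges $(0,\infty)$.

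*Skewness.* Fix $s\in(0,s_0)$. Maximise again, now with $F=(\Phi+Bc)e^{-sN}-cN^4$ and with $\alpha_1,\alpha_2$ divided by $u^3$. The measure $R_{s-s_0}$ is proportional to $e^{sN}P$, so its fourth moment is bounded in terms of $s$. Decompose it by (6). For a large constant $B=B(s)$, some component has value at least $c$.

Hence (7) applies to the new maximiser $R'$, and it bounds $\mathbb E_{R'}N^4$. The law of $N$ under $R'$ therefore converges, with three moments, to the normalisation of $e^{sN}\mathcal L$. By Lemma 2.3, this limit has third central moment zero.

So the logarithm of the Laplace transform of $\mathcal L$ is quadratic on $(0,s_0)$, and $\mathcal L$ is normal or degenerate. But it has an atom at $0$ and charges $(0,\infty)$, a contradiction. □

To control outliers, we use the weights of an M-estimate of Kent and Tyler (1991).

**Lemma 2.6** *For a finitely supported measure $\nu$ on $\mathbb R^n$ there is $\chi$ with values in $[0,1]$ such that $\int(1-\chi)d\nu\le n^{-3}$ and, for all linear $f$, $\chi|f|\le n^4\int\chi|f|\,d\nu$ on the support.*

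**Proof.** For $\zeta>0$, minimise
$$n^4\int\log(1+x^TS^{-1}x/n^4)\,d\nu+\log\det S+\zeta\operatorname{tr}S^{-1}$$
over positive definite $S$. Put $\chi^2=(1+x^TS^{-1}x/n^4)^{-1}$. At the minimum, $S=\int\chi^2xx^Td\nu+\zeta I$. Thus $\int(1-\chi^2)d\nu\le n^{-3}$ and $\chi^2f^2\le n^4f^TSf$. Let $\zeta\to0$ along a subsequence, and use $\int\chi^2f^2\le\max(\chi|f|)\int\chi|f|$. □

**Definition 2.3** *Let $\mu$ be uniform on a set $\Omega\subset\mathbb R^n$ normalised as in (F). Let $\mathcal K$ be a weighted family of subsets with $\mu(K)\ge\rho\ge\varepsilon$. The pair is spread if, for all nonempty $\Omega'\subset\Omega$ and $\mathcal K'\subset\mathcal K$,*
$$\min_{K\in\mathcal K'}\mu(K\mid\Omega')\le\rho\exp\big(\lambda(\operatorname{cost}\Omega'+\operatorname{cost}\mathcal K')\big). \tag{8}$$

For the rest of this section, the pair is spread. We put $\eta=(\log n)^{-A_1}$ and $\lambda=n^{-1/2}(\log n)^{-A_2}$ with large absolute constants $A_1,A_2$. The constant $A_2$ is chosen last, and no bound $\lesssim$ in this section depends on it. We write $w=w_\eta$.

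Apply Lemma 2.6 to the restriction of $\mu$ to $K$, and put
$$K^\circ=\{x\in K:\chi\ge1/2\},\qquad c_K=\int_K\chi x\,d\mu,\qquad\|f\|_K=\int_K\chi|f|\,d\mu .$$
Then $\mu(K\setminus K^\circ)\le2n^{-3}$ and $|f|\le2n^4\|f\|_K$ on $K^\circ$. A cell $C$ is *normal* for $K$ if $\operatorname{cost}C\le\sqrt n$ and $\mu(K^\circ\mid C)\ge(1-\eta/10)\rho$.

**Lemma 2.7** *Fix $\lesssim1$ partitions and filtrations. All but a fraction $o(1)$ of the sets $K$ have the following properties.*

*a) For each partition, of entropy $b$ say, $\mathbb E(\rho-\mu(K^\circ\mid C))_+\lesssim\lambda(b+1)$.*

*b) For each filtration, $\sum_{i<\ell}\beta_i\,\mu(\text{cells of }\mathcal P_{i+1}\text{ that are not normal})\lesssim\sqrt n$.*

*c) For the matrix $A$ of each filtration, $\mathbb E(A1_{K^\circ})\succeq\frac\rho3\mathbb EA-X$ with $X\succeq0$ and $\operatorname{tr}X\lesssim\sqrt n$.*

**Proof.** By (8), $\mu(K\mid C)>\rho(n/\mu(C)^2)^\lambda$ has probability less than $\mu(C)/n$. So for all but $o(1)$ of the family, every cell satisfies
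$$(\mu(K\mid C)-\rho)_+\lesssim\lambda(\operatorname{cost}C+1). \tag{9}$$
This gives a). Since $\mathcal P_{i+1}$ has entropy $\lesssim2^i$, Markov's inequality gives b).

Let $B$ be the union of the cells of $\mathcal P_\ell$ in which $K^\circ$ has density below $3\rho/4$. Inside a normal cell, the cells of $\mathcal P_\ell$ have mean cost $\lesssim\sqrt n$. By (9), their mean excess over $\rho$ is at most $\eta\rho/8$, so $B$ has density below $\eta$ there. Thus $w(B)\lesssim\sqrt n$ by b). By (2) on $\mathcal P_\ell$, we have $\mathbb E(A1_{K^\circ})\succeq\frac\rho2\mathbb E(A1_{B^c})-X$ with $\operatorname{tr}X\lesssim\sqrt n$. Lemma 2.2 now gives c). □

Lemma 2.7 is applied below only to partitions and filtrations that depend on $\mu$ alone. We discard the exceptional sets $K$ once and for all. For $B\subset\Omega$ put
$$\mathsf H(B)=\Big\{\int gx\,d\mu:\ 0\le g\le e^{\sqrt n\log^4n}1_B,\ \int g\,d\mu\le1\Big\}.$$
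We first solve the problem up to a small Euclidean error.

**Lemma 2.8** *There are $\varpi\in[e^{-O(\log^4n)},1]$ and a random vector $z$ with the following property. For every $K$, the event*
$$\operatorname{dist}\big(z,\ \varpi c_K+n\mathsf H(K^\circ)\big)\le e^{-\log^5n}$$
*has cost $\lesssim\sqrt n$.*

**Proof.** Write $[\Gamma]$ for the image of the unit ball under $\Gamma^{1/2}$, and put $\Gamma_0=e^{-2\log^5n}I$. Say that $\Gamma$ is *absorbed* after $r$ rounds if some random $z$ has this property: for every $K$ and every $v\in n^{-O(r)}[\Gamma]$, the event
$$z\in v+r\mathsf H(K^\circ)+[\Gamma_0]$$
has cost $\lesssim r\sqrt n$. Clearly $\Gamma_0$ is absorbed with $r=0$. We absorb some $\Gamma\succeq I$ in $O(\log^3n)$ rounds.

By John's theorem, there is a matrix $J_C$ such that $\mathsf H(C)$ contains a translate of $[J_C]$ and lies in $2n[J_C]$. The *dimension* of $C$ is the number of semiaxes of $[J_C]$ longer than $n^{-6}$ in the norm with unit ball $[\Gamma]$.

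*One round.* A round starts from the following data.

- A working set has mass between $\varphi/2$ and $\varphi$. Entropies and the mean $\mathbb E'$ refer to this set.
- An absorbed $\Gamma$ has at most $2\varphi n$ eigenvalues below $n^{20}$.
- A number $b\ge1$ is given, and $p=b/(\varphi\sqrt n)\le1$. Either $p=1$, or there is a *fine* partition of entropy $O(b)$ with $C-C\subset[\Gamma]$ for its cells.
- A *coarse* partition of entropy $O(b)$ has cells of dimension at most $D$, where $D\ge1$ and $b\lesssim D$.

Put $B_C=\mathsf H(C)+[\Gamma]$. Refine the coarse partition so as to minimise $\mathbb E'(\log\operatorname{vol}B_C+t\operatorname{cost}C)$. Since $0\le\log(\operatorname{vol}B_C/\operatorname{vol}[\Gamma])\lesssim D$, some $t\lesssim D/b$ makes the added entropy at most $b/\log^2n$. Splitting a new cell brings no gain. Hence each $C'\subset C$ of relative mass $m$ satisfies
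$$\operatorname{vol}B_{C'}\ge e^{-th(m)/m}\operatorname{vol}B_C. \tag{10}$$

Put $M=\varphi n\log^5n/D$. Brouwer's theorem gives $G$ with
$$G=\Gamma+M\,\mathbb E'\tilde J_C,\qquad\tilde J_C=G-G(J_C+G)^{-1}G .$$
Here $0\preceq\tilde J_C\preceq G$, $\tilde J_C\preceq J_C$ and $\operatorname{tr}G^{-1}\tilde J_C\le D+1$. Since $G\preceq\Gamma+MnI$, also
$$M\,\mathbb E'\operatorname{tr}G^{-1}\tilde J_C=\operatorname{tr}(I-G^{-1}\Gamma)\le2\varphi n+1. \tag{11}$$

We show that $G$ is absorbed, using coordinates in which $G=I$. Fix $K$. Call a cell *good* if $K^\circ$ has density at least $\rho/6$ in it. Let $K^+$ be the union of $K^\circ$ and the good fine cells. Moving the mass of each such cell to its part in $K^\circ$ shows that
$$\mathsf H(K^+)\subset(7/\varepsilon)\mathsf H(K^\circ)+[\Gamma].$$
By Lemma 2.7 a), the complement of $K^+$ has relative mass $\lesssim p$ in the working set, and the union of the good coarse cells has relative cost $\lesssim p$.

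Draw $k=\lceil M\log^2n\rceil$ coarse cells $C_j$ according to their mass. The event that all are good has cost $\lesssim kp\lesssim\sqrt n$. Given this event, the following two statements hold with probability at least $1/2$.

First, by (10) and Markov's inequality, replacing each $C_j$ by $C_j\cap K^+$ lowers $\sum_j\log\operatorname{vol}B_{C_j}$ by $\lesssim ktp\lesssim\sqrt n$.

Second, all but $\lesssim\sqrt n$ eigenvalues of $\Gamma+\sum_jJ_{C_j}$ are at least $1/n$. To see this, apply Lemma 2.7 c) to $A=(M/\varphi)\tilde J_C$, extended by zero, whose trace is $\lesssim n$. Cells that are not good contribute at most $\frac\rho6\mathbb EA$ to $\mathbb E(A1_{K^\circ})$. Hence the mean of $\tilde J_C+\Gamma/M$ over good cells is at least $\rho I/(12M)$ on a subspace of codimension $\lesssim\sqrt n$. Now (C) applies.

Draw $z_j$ uniformly from $B_{C_j}+[J_{C_j}]/(nk)$. These enlargements multiply the product of the volumes by at most $e$. Let $\xi$ be $n^{-20}$ times a standard Gaussian vector, and put $z'=\xi+\sum z_j$. The law of $z'$ does not depend on $K$.

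Let $|v|\le n^{-20}$. At cost $\lesssim\sqrt n$, the vector $v-\xi$ has length at most $n^{-19}$ and its component in the exceptional eigenspace lies in $[\Gamma]$. Then $v-\xi\in\sum v_j+2[\Gamma]$ with $v_j\in[J_{C_j}]/(nk)$. At a further cost $\lesssim\sqrt n$, every $z_j$ lies in $v_j+B_{C_j\cap K^+}$. So
$$z'\in v+n^{O(1)}\mathsf H(K^\circ)+n^{O(1)}[\Gamma].$$
Multiply $z'$ by a small factor $n^{-O(r)}$, and let the previous random vector cancel the last term. This absorbs $G$.

Replace $\Gamma$ by $n^{12}G$. By (11), cells of dimension above $D/2$ now have relative mass $O(\log^{-5}n)$. Discard them and halve $D$.

*The schedule.* A stage begins with a working set of mass $\varphi$ and with $b=\varphi\sqrt n$. For each value of $b$, start from the trivial coarse partition and $D=2\varphi n$, and run rounds until $D\le b/\log^7n$. The coarse partition then has entropy at most $b/4$.

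Discard the cells of cost above $\sqrt n\log^4n$. In any other cell, $\mathbb E(|f|\mid C)\le2\max_{\mathsf H(C)}|f|$ for all linear $f$. So all but $O(n^{-2})$ of the cell lies in $n^4[J_C]$; discard the rest. A grid along the at most $D$ long axes now gives a fine partition of entropy at most $b/2$. Halve $b$.

Once $b\le\log^8n$, run the rounds until $D<1$ instead. After the same discards, the working set lies in $[\Gamma]$. This stage has used $O(\log^2n)$ rounds and retained at least half of its mass.

The discarded points form the next working set. Let $\varphi$ be their mass. Since $\mathbb Exx^T=I$ and $|x|^2=n$, at most $2\varphi n$ eigenvalues of $\Gamma$ are below $1/2$. Multiply $\Gamma$ by $2n^{20}$ and begin the next stage. When $\varphi\sqrt n<\log^8n$, only $\lesssim\sqrt n$ eigenvalues are below $1$, and a Gaussian vector in their eigenspace absorbs these. Finally, take $v=\varpi c_K$. □

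The last lemma deals with thin sets.

**Lemma 2.9** *There are a subfamily of cost $\lesssim\sqrt n$ and a subspace $H$ of codimension $\lesssim\sqrt n$ such that every $K$ in the subfamily satisfies*
$$|P_Hf|\le\frac2\delta\max_{K^\circ}|f|\qquad\text{for all linear }f,$$
*where $P_H$ is the orthogonal projection.*

**Proof.** Use the filtration of $\xi\xi^T$, where $\xi=(x,\sqrt n)$. We maintain a subfamily, a deleted set $U$, weights $\omega$, a subspace $V$ and a list of points called anchors. Initially $U=\emptyset$, $\omega=1$, $V=\mathbb R^n$ and the list is empty. Let $\nu=(\omega+n^{-12})1_{U^c}\mu$, with $L^2$ norm $\|\cdot\|$. Functions that agree on $U^c$ are identified when this norm is used.

Put $\eta_1=1/(24(\ell+2))$, $\kappa=2\log n/\eta_1$ and $\vartheta=\log^{-2}n$. With $g=1-\omega$, define
$$q=\sum_{i=0}^\ell\beta_i\min\big(1,e^{\kappa(g_{i+1}-\eta_1)}\big),\qquad W=\sum_{i=0}^\ell\beta_i\,\mathbb E\,\phi\big(\kappa(g_{i+1}-\eta_1)\big),$$
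where $\phi(t)=e^t$ for $t\le0$ and $\phi(t)=1+t$ otherwise. Then $q\ge1/n$. Both $\mathbb Eq$ and $w_{\eta_1}(g)$ are at most $W$, and initially $W\le1$. A number $\Theta\lesssim1$ is chosen in Step 2.

We repeatedly apply the first applicable rule below.

1. After each change of the family by Rule 3 or 5, and at the start, *clean*. Move to $U$, one at a time, the points that lie in $K^\circ$ for less than $n^{-16}$ of the family present before the cleaning. Drop a set $K$ as soon as this cleaning has moved more than $n^{-8}$ of the mass of $K^\circ$. At most $n^{-8}$ of the family is dropped.
2. If some unit vector $f\in V$ has $\int_Uf^2d\mu>\sqrt\eta$ or $\int gf^2d\mu>1/4$, replace $V$ by $V\cap f^\perp$.
3. Suppose that some $f$ has $\max_{U^c}|f|=1$, $\int_{U^c}\omega f^2d\mu\le n^{-8}$ and $|f|\le n^{-4}$ on the anchors. Make a maximising point an anchor, and keep only those $K$ for which $K^\circ$ contains it.
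4. For a subspace $E$ that is $\nu$-orthogonal to $V$, let $l_E$ be the sum of the squares of a $\nu$-orthonormal basis. Suppose that, for some such $E\ne0$ and some $\Theta'\ge\Theta$, the set $T=\{\Theta'q\le l_E\le2\Theta'q\}\setminus U$ has $\int_T\omega l_E\,d\mu\ge\vartheta\dim E$. Multiply $\omega$ by $1-1/\kappa$ on $T$.
5. Call $K$ *thin* if some $k_K$ has $\max_{U^c}|k_K|=1$ and $|k_K|\le\delta$ on $K^\circ$. If at least half of the family is thin, pass to the subfamily constructed in Step 5.

We prove by induction along the process that the total cost stays $\lesssim\sqrt n$. In particular there are $\lesssim\sqrt n$ cleanings, so $\mu(K^\circ\cap U)\le n^{-7}$.

**Step 1: deleted sets and supports have small weight.** There is $L\lesssim\sqrt n$ with the following property. Take any subfamily of cost $\lesssim\sqrt n$, with functions $k_K$ such that $|k_K|\le1$ on $U^c$ and $|k_K|\le\delta$ on $K^\circ$. Then at least half of its members satisfy
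$$w\big(U\cup\{|k_K|>\sqrt\delta\}\big)\le L. \tag{12}$$

Indeed, choose $L$ to exceed twice the sum of $\beta_\ell$ and the bound in Lemma 2.7 b). If (12) fails for $K$, then at some level the normal cells in which this set has density at least $\eta$ have mass at least $1/n$. In most of them, $K^\circ\cap U$ has density at most $n^{-2}$. So if the claim fails, one such cell serves a fraction $n^{-2}$ of the subfamily.

On the product of this cell and these sets, let $N(x,K)=k_K(x)$ off $U$ and $N=1$ on $U$. Apply Lemma 2.5 with $Z=\{x\in K^\circ\setminus U\}$ and $Z'=\{|N|\le\sqrt\delta\}$. Here $P(Z)\ge(1-\eta/9)\rho$ and $P(Z')\le1-\eta$. We obtain a rectangle of cost $\lesssim\sqrt n$ with $P'(Z')\ge1-\sqrt\delta$, and hence $P'(Z)\ge(1+\eta/5)\rho$. A fraction at least $\eta\rho/10$ of its sets $K$ have density at least $(1+\eta/10)\rho$ on its point set. For large $A_2$, this contradicts (8).

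In particular, $w(U)\le L$.

**Step 2: $W$ and $s=\operatorname{codim}V$ are $\lesssim\sqrt n$.** The vectors removed by Rule 2 are orthonormal, and $U$ and $g$ only increase. Lemma 2.2 therefore gives
$$s\lesssim L/\sqrt\eta+W. \tag{13}$$
When Rule 2 does not apply, $|f|^2/2\le\int_{U^c}\omega f^2d\mu\le\|f\|^2\le2|f|^2$ on $V$.

Each use of Rule 4 increases $W$ by $O(\int_T\omega q\,d\mu)$. Call a past use *lost* if at least half of this integral comes from points that now lie in $U$. Since $q$ increases, lost uses contribute in total
$$O\Big(\kappa\int_Uq\,d\mu\Big)\le O(\kappa)(\eta W+L).$$

For the other uses, fix the present $U$ and $V$. Let $\omega_j$ be the weights before the $j$th use, and put $\nu_j=(\omega_j+n^{-12})1_{U^c}\mu$. Let $F_j$ be the log determinant of the Schur complement of the block $V$ in the Gram matrix of $\nu_j$. Then $F_j$ decreases, and its total decrease is $O(s\log n)$.

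Take the orthonormal basis of $E$ from the $j$th use. It was orthogonal to $V$ before the later deletions. By Rule 2, the $\nu_j$-projection of each basis function onto $V$ has squared norm $O(\sqrt\eta)$. The residuals have Gram matrix $\preceq I$ under $\nu_j$. If the use is not lost, at least a quarter of $\int_T\omega_jl_E$ lies outside $U$. It follows that
$$F_j-F_{j+1}\ge\frac{\vartheta\dim E}{16\kappa}.$$
Also $\int_T\omega_jq\le\dim E/\Theta$. So these uses contribute $O(\kappa s\log n/(\vartheta\Theta))$ to $W$. By (13), a large $\Theta\lesssim1$ and a small $\eta$ give $W\lesssim\sqrt n$.

Rule 4 applies only finitely often. Each use lowers the logarithm of a Gram determinant by a fixed amount, while $\nu\ge n^{-12}1_{U^c}\mu$.

**Step 3: there are at most $2s$ anchors.** Suppose that there are $J=2s+1$ anchors $x_j$, with functions $f_j$ from Rule 3. The matrix $(f_i(x_j))$ has diagonal entries $\pm1$. Its entries above the diagonal are at most $1$ in absolute value, and those below it are at most $n^{-4}$.

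Its triangular part has determinant $\pm1$ and norm at most $J$. So at least $J/2$ of the singular values of that part are at least $1/J$. Hence some $f=\sum c_if_i\in V$ with $|c|=1$ satisfies $|f(x_j)|\ge J^{-3/2}/2$ at some anchor. But $\int_{U^c}\omega f^2\le Jn^{-8}$, so $|f(x_j)|\le\sqrt n|f|\le2n^{-3}$. This is a contradiction.

**Step 4: small supports determine the function.** Suppose that Rules 1–4 do not apply. Consider thin sets, a number $\theta\in[\delta,n^{-8}]$ and the supports $U_K=\{|k_K|>\theta\}\setminus U$. Put
$$M_K=w(U_K)+\int_{U_K}q\,d\mu .$$
Write $k_K=a+t$, where $a\in V$ and $t$ is $\nu$-orthogonal to $V$. All anchors lie in $K^\circ$. So by Rule 3, $\|k_K\|\ge n^{-4}$, and
$$\max_{U^c}|k_K-k_{K'}|\le n^4\max(\|k_K-k_{K'}\|,2\delta). \tag{14}$$

We first note that $1/M_K\lesssim1$. If $M_K$ is below a suitable negative power of $\log n$, Lemma 2.2 gives $\|a\|^2=\int ak_K\,d\nu=o(\|k_K\|^2)$. Then nearly all of $\|t\|^2$ comes from $\omega\mu$ on $U_K$. For the span $E$ of $t$, the part of $U_K$ with $l_E\le\Theta q$ carries at most $\Theta M_K$ of it. The rest splits into $O(\log n)$ dyadic ranges of $l_E/q$. One of them triggers Rule 4, a contradiction.

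*Claim. If $M_K\le M\lesssim\sqrt n$ throughout a family, where $M\ge1$, then on a subfamily of relative cost $\lesssim M$ the functions $k_K$ lie in a $\nu$-ball of radius $n\theta$.*

Let $r$ be the radius of the smallest ball containing the functions of a subfamily. Choose the subfamily that minimises $\log(r+n\theta)+\operatorname{cost}/v'$. Here $v$ and $v'$ are $M$ times powers of $\log n$, with $v'$ chosen after $v$. The cost is $\lesssim v'$. Suppose that $r>n\theta$, and rescale to $r=1$.

A further subfamily of cost at most $\gamma v'$ has radius at least $1-2\gamma$. By Markov's inequality, for $\gamma=\log^{-2}n$, one of cost at most $\gamma v'/2$ has variance at least $1-6\gamma$. The law of total variance now shows:

$(*)$ In a subfamily of relative cost $\lesssim v$, the variance of $k_K$ is $1-o(1)$, and any partition of entropy $\lesssim v$ explains at most $O(\gamma)$ of it.

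By Lemma 2.1, pass to a subfamily of cost $\lesssim v$ on which the centred vector $a-\bar a$ is $O(1/v)$-stable. At most $O(v)$ eigenvalues of its covariance exceed $1/v$. By $(*)$, applied to a grid, their sum is $o(1)$. Let $Y$ be the remaining component, with covariance $\sigma\preceq I/v$. We show that
$$\mathbb E_K\int_{U_K}Y(x)^2d\mu=o(1). \tag{15}$$

Let $\bar x_i=\mathbb E(x\mid\mathcal P_i)$ and $u_i=\mu(U_K\mid\mathcal P_i)$. Write $x$ as $\bar x_0$ plus the $\ell+1$ differences $\bar x_{i+1}-\bar x_i$, and apply the Cauchy–Schwarz inequality. Since $|\bar x_0|\le1$, the first term contributes at most $1/v$. By Jensen's inequality, the $i$th difference contributes at most
$$O(\eta)+\mathbb E_K\mathbb E\big[Y(x-\bar x_i)^2(u_{i+1}-\eta)_+\big].$$

Apply Lemma 2.4 in each cell of $\mathcal P_i$, with $\log^{-3}n$ as its parameter $\gamma$. The part above the threshold contributes $O(\log^{-3}n)$. The part below it is
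$$\lesssim\mathbb E_K\Big[\mathbb E(x^T\sigma x\,u_i)+\frac{\beta_i}{v}\,\mathbb E(u_{i+1}-\eta)_+\Big]\lesssim\eta+\frac Mv,$$
by Lemma 2.2. The powers of $\log n$ in this bound do not depend on $\eta$ or $v$. A large $A_1$ and a large $v$ give (15). The same proof applies with $U_{K'}$ for an independent $K'$.

The difference $k_K-k_{K'}$ is at most $2/n$ outside $B=U_K\cup U_{K'}$. Since $\|a-a'\|^2=\int(a-a')(k_K-k_{K'})d\nu$, it follows from (15) that $a$ has variance $o(1)$. Put $t_0=t-\bar t$. By $(*)$, we can fix $K'$ such that
$$\mathbb E_K\int_Bt_0^2\,d\nu\ge1/3 .$$

Use $\nu$-orthonormal coordinates on the complement of $V$, so that $t_0(x)=\langle t_0,y(x)\rangle$. Split $y$ into $O(\log n)$ blocks by dyadic ranges of the eigenvalues of $\operatorname{Cov}t$, omitting those below $n^{-2}$. Define $\tilde y(x)$ by keeping the blocks whose squared length is at most $\Theta q(x)$, and put
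$$\hat t=\int_Bt_0\,\tilde y\,d\nu .$$
Bessel's inequality gives $|\hat t|^2=O(\log n)$.

Since Rule 4 does not apply, $\mathbb E_K\langle t_0,y-\tilde y\rangle^2$ has integral $O(\vartheta\log n)$ with respect to $\omega\mu$ on $\{|y|^2\le n^{12}\}\setminus U$. The rest of $\nu$ has mass $O(n^{-11})$. It is negligible, because $|t_0|=O(n^4)$ by (14). Hence $\mathbb E_K\langle t_0,\hat t\rangle\ge1/4$.

Draw a Poisson sample with intensity $(\Theta\log^2n)\,q\,\nu$. Its points in $B$ give an unbiased estimate of $\hat t$ with mean squared error $O(1/\log n)$. On average there are $\lesssim M$ of them, out of $n^{O(1)}$ sample points. Fix a suitable sample. Listing these points and their rounded coefficients defines a partition of the family with entropy $\lesssim M$. This partition determines a vector whose mean inner product with $t_0$ is at least $1/5$, and whose mean squared length is $O(\log n)$. So it explains variance at least a constant times $1/\log n$. This contradicts $(*)$ and proves the claim.

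**Step 5: Rule 5 and its total cost.** Keep the thin sets that satisfy (12). For each of them, $M_K$ lies between a negative power of $\log n$ and $L+W$, at every threshold in $[\sqrt\delta,n^{-8}]$. So there is $\theta=n^{-8j}$, with $2\le j\le\log n$, such that $M_K$ decreases by a factor at most $2$ when $\theta$ is replaced by $n^8\theta$.

Fix $j$ and the dyadic size of $M_K$ by pigeonhole, and apply the claim. The resulting subfamily has relative cost $\lesssim M_K$. Pick a member $K_*$. By (14), the points of $U^c$ with $|k_{K_*}|>n^8\theta$ lie in no $K^\circ$ of the subfamily. The next cleaning deletes them.

Thus each use of Rule 5 has cost $\lesssim w(\Delta)+\int_\Delta q\,d\mu$, where $\Delta$ is the newly deleted set, and this quantity is at least a negative power of $\log n$. These sets are disjoint. Hence the total cost and the number of uses are $\lesssim w(U)+W\lesssim\sqrt n$. The anchors add $O(s\log n)$. This completes the induction.

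When the process stops, keep the sets that are not thin. Let $H$ be the sum of the eigenspaces of $\int_{U^c}\omega xx^Td\mu$ with eigenvalues at least $1/2$. Its codimension is at most $s$, and
$$|P_Hf|\le2\max_{U^c}|f|\le\frac2\delta\max_{K^\circ}|f|. \qquad\square$$

## 3 The main theorem and examples

**Theorem 3.1** *There is an absolute constant $A$ with the following property. For every $\varepsilon\in(0,1)$, every $d\ge d_0(\varepsilon)$ and every Borel probability distribution $P$ on $\mathbb R^d$, there is a set $S$ with*
$$|S|\le\exp\big(\sqrt d\,(\log d)^A\big)$$
*that meets every closed convex set of probability at least $\varepsilon$. In particular, (1) holds. For $\varepsilon=1/2$, it reads*
$$\min f(S)\le\inf Med(P^f)\qquad\text{for all convex } f:\mathbb R^d\to\mathbb R .$$

**Proof.** First let $P=\mu$ be uniform on a finite set $\Omega$ in general position. Lift $x$ to $(x,1)\in\mathbb R^n$. Call $z\in\mathbb R^n$ *$\tau$-deep* for $K\subset\Omega$ if every linear $f$ with $\mu(K\cap\{f\ge0\})<\tau$ has $f(z)<0$. This notion is unaffected by linear bijections and positive rescaling of points. We prove:

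$(**)$ *For every weighted family of sets with $\mu(K)\ge\varepsilon$, some $z$ is $\tau$-deep for a subfamily of cost $\lesssim\sqrt n$, where $\log(1/\tau)\lesssim\sqrt n$.*

Choose $\Omega'$ and $\mathcal K'$ to maximise $\log\rho-\lambda(\operatorname{cost}\Omega'+\operatorname{cost}\mathcal K')$, where $\rho=\min_{K\in\mathcal K'}\mu(K\mid\Omega')$. Then $\rho\ge\varepsilon$, the two costs add up to at most $\lambda^{-1}\log(1/\varepsilon)$, and the new pair satisfies (8). It suffices to prove $(**)$ for this pair. If $|\Omega'|<n$, some point of $\Omega'$ lies in a fraction $\varepsilon$ of the sets, and we are done. Otherwise (F) makes the pair spread.

Pass to the subfamily of Lemma 2.9. Then $|P_Hf|\le T\|f\|_K$, where $T=4n^4/\delta$. We may assume that $s=\dim H^\perp\ge1$. By Lemma 2.8 and averaging, there is $z_1$ such that, at a further cost $\lesssim\sqrt n$,
$$|z_1-z_K|\le e^{-\log^5n}\qquad\text{for some }z_K\in\varpi c_K+n\mathsf H(K^\circ).$$

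Take $\tau$ with $\log(1/\tau)\lesssim\sqrt n$, small enough for what follows. If $\mu(K\cap\{f\ge0\})<\tau$, then $\int_K\chi f_+\,d\mu\le n^4\tau\|f\|_K$ by Lemma 2.6. Hence
$$\|f\|_K>0,\qquad f(z_K)\le-\varpi\|f\|_K/4. \tag{16}$$

It remains to choose the component of $z$ in $H^\perp$. Write $y$ for the projection onto $H^\perp$, and define the convex set
$$D_K=\{u\in H^\perp:\ \mu(K\cap\{a\ge a(u)\})\ge\tau\ \text{ for all }a\in H^\perp\text{ with }a(u)>0\}.$$
For $f$ as in (16) and $u\in D_K$, we have
$$f(u)\le T\sqrt n\,\|f\|_K. \tag{17}$$
Indeed, if $f(u)>0$, some $x\in K$ has $f(y(x))\ge f(u)$ and $f(x)<0$. Then $f(u)\le|f(P_Hx)|$.

Put $m=\lceil s\log^2n\rceil$. For $v\in\Omega^m$, let $B_v$ be the convex hull of the points $\pm y(v_i)$. Sample $m$ points of $K$ independently, with density proportional to the leverage of $\chi y$ under $\mu$ restricted to $K$. (If $\chi y$ vanishes on $K$, sample uniformly.) This density is at most $n^{O(1)}$ by Lemma 2.6. With probability at least $1/2$, all the sampled leverages exceed $n^{-3}$ and (C) applies. Then $\|a\|_K\le n^{O(1)}\max_i|a(v_i)|$ on $H^\perp$, and therefore
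$$y(z_K)\in n^{O(1)}B_v. \tag{18}$$

Call the set obtained by varying one coordinate of $v$ a *line*. From the event (18), repeatedly remove the lines whose remaining part has sampling probability below $1/(4m)$. This removes probability at most $1/4$. We obtain $\mathcal E_K\subset K^m$ and $\zeta=n^{-O(1)}$ such that $\mu^m(\mathcal E_K)\ge\zeta^m$, and every line that meets $\mathcal E_K$ does so in $\mu$-mass at least $\zeta$.

Draw $K_0,\dots,K_s$ and $v\sim\mu^m$ independently, and condition on $v\in\bigcap_j\mathcal E_{K_j}$. Put $\tau_1=\zeta^{s+1}/(20m)$. Fix $i$ and the other coordinates of $v$, and let $\alpha$ be the probability that $\mathcal E_K$ meets the resulting line. By Jensen's inequality, the conditioning event has probability at least $(\zeta\alpha)^{s+1}$ on this line. Tuples whose common part of the line has mass at most $\tau_1$ contribute at most $\tau_1\alpha^{s+1}$. So with conditional probability at least $19/20$, all $m$ common parts have mass above $\tau_1$.

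Fix the tuple. Average over $i$ the conditional laws of $v_i$, each restricted to the event that its common part has mass above $\tau_1$. This gives a measure $\nu\le\mu/\tau_1$ on $\bigcap K_j$, of mass at most one. Apply Lemma 2.6 to $\nu$, with weights $\chi'$. With overall probability at least $9/10$, we have $\chi'(v_i)\ge1/2$ for all $i$.

In that case, put $u_0=\int\chi'y\,d\nu$, and let $e\in B_v/(8n^4)$. For $a\in H^\perp$, put $p=\int\chi'a_+\,d\nu$ and $p'=\int\chi'|a|\,d\nu$. Then $a(u_0+e)\le2p-\frac34p'$. If the left side is positive, then $p>\frac38p'$, and Lemma 2.6 gives $\nu(a\ge p/2)\ge1/(6n^4)$. Thus, for $\tau\le\tau_1/(6n^4)$, every $D_{K_j}$ contains $u_0/4+B_v/(32n^4)$.

The points $v$ that lie in $\mathcal E_K$ for less than $\zeta^m/10$ of the family have conditional probability at most $1/10$. So we can fix a $v$ that lies in $\mathcal E_K$ for at least this fraction, and for which the convex sets
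$$\{u:\ u+B_v/(32n^4)\subset D_K\}$$
of $s+1$ such $K$ intersect with probability at least $1/2$. By (H), at a further cost $\lesssim s$, they have a common point $u$.

Put $\theta=\varpi/(8T\sqrt n)$. By (18) and a covering argument, at a further cost $\lesssim s$ there is a common $\hat y$ with $\hat y-y(z_K)\in\theta B_v/(32n^4)$. Set $z=P_Hz_1+\hat y+\theta u$. For each remaining $K$,
$$z\in z_K+P_H(z_1-z_K)+\theta D_K .$$
For $f$ as in (16), inequality (17) gives
$$f(z)\le\big(-\varpi/4+Te^{-\log^5n}+\varpi/8\big)\|f\|_K<0 .$$
This proves $(**)$.

Return to $\mathbb R^d$. A deep vector has positive last coordinate. It therefore represents a point $z$ such that every closed halfspace containing $z$ meets $K$ in mass at least $\tau$. By (V), each $K$ has a subset $Y_K$ of size $O(n\tau^{-2})$ that meets all halfspaces of this kind. So every deep point of $K$ lies in $\operatorname{conv}Y_K$.

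By $(**)$ and the minimax theorem, one distribution on points gives each $\operatorname{conv}Y_K$ a probability whose cost is $\lesssim\sqrt n$. Both statements in (V) then give a set $S$ with $\log|S|\lesssim\sqrt n$ that meets all these polytopes.

Finally, let $P$ be arbitrary. Choose uniform distributions on finite sets in general position that converge weakly to $P$. Take their sets $S$ for the level $\varepsilon/4$. Along a subsequence, each of the boundedly many points converges or escapes to infinity. A closed convex set of probability at least $\varepsilon$ contains a compact convex set of probability at least $\varepsilon/2$. Every open convex neighbourhood of the latter is eventually met. Hence it contains one of the limit points. □

The first example shows that the Tukey medians cannot serve as $S$.

**Example 3.1** *For the uniform distribution on a triangle, there is an affine $f$ with $\inf f(Med(P))>\sup Med(P^f)$.*

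**Proof.** Each barycentric coordinate exceeds $t$ with probability $(1-t)^2$. The centroid has depth $4/9$. Every other point has a barycentric coordinate above $1/3$, and hence smaller depth. So the centroid is the only Tukey median. A barycentric coordinate has value $1/3$ there, but its median is $1-1/\sqrt2<1/3$. □

The second example shows that the exponent $1/2$ is optimal at every level. It applies the strategy of Matoušek (2002) to the sparse set systems familiar from Hunter et al. (2024).

**Example 3.2** *For every $\varepsilon\in(0,1)$ and all large $d$, we have $\mathcal N(d,\varepsilon)\ge\exp(c(\varepsilon)\sqrt d)$.*

**Proof.** Let $X$ have independent Bernoulli coordinates with mean $d^{-1/2}$. Put $\gamma=(1-\varepsilon)/2$ and $k=\lfloor\gamma\sqrt d\rfloor$. Let $S$ have fewer than $\min(2^k,\gamma e^{\sqrt d/2})$ points. We may assume that $S\subset[0,1]^d$.

Choose $k$ coordinates at random. A point with at least $d/2$ nonzero coordinates vanishes on all of them with probability at most $2^{-k}$. So some face of the cube, of probability at least $1-\gamma$, avoids all such points of $S$.

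Each other point $z\in S$ is cut off by the halfspace $\sum_{i:z_i=0}x_i\ge1$, which loses probability at most $e^{-\sqrt d/2}$. The resulting closed convex set avoids $S$ and has probability at least $1-2\gamma=\varepsilon$. □

## 4 Discussion

For every fixed $\varepsilon\in(0,1)$ we have shown that $\log\mathcal N(d,\varepsilon)=d^{1/2+o(1)}$. In particular, Jensen's inequality for medians holds for every distribution with a set of subexponential size on the left.

The power of $\log d$ in Theorem 3.1 has not been optimised, and we do not know whether any such factor is needed. The threshold $d_0(\varepsilon)$ is not explicit, because Lemma 2.5 uses compactness. The theorem therefore says nothing about fixed $d$ and $\varepsilon\to0$. In that regime, Bhore et al. (2026) proved that the exponent of $1/\varepsilon$ is at least $\sqrt{d/2}-O(1)$. It is natural to ask whether $\log\mathcal N(d,\varepsilon)\le\sqrt d\,(\log d)^{O(1)}\log(2/\varepsilon)$ holds uniformly in $\varepsilon$. It is also open whether $S$ can be chosen affine equivariantly, or computed in time comparable to its size.
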